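# How Many Labels per Comparison Does Robust RLHF Need? Attack and Defense for Additive Rewards

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study online Reinforcement Learning from Human Feedback (RLHF) when each trajectory comparison is labeled $m$ times and an attacker may flip $C$ of these labels. The defense of Yang, Lyu, Liu and Lai requires $m$ to grow as $C\sqrt d$, where $d$ is the Eluder dimension of the reward class. We determine how far $m$ can be reduced for additive rewards on tabular problems with $S$ states, $A$ actions and horizon $H$. Suppose the slope of the link function stays within a constant factor of its lower bound $\alpha$, the accuracy is $\epsilon\le H/4$, and $\lambda=C/(\alpha m\epsilon)\le 1/128$. Then, up to polynomial factors, the minimax number of queries is**

$$\exp\Big(\Theta\big(\lambda H\ln(1+A\min\{1,\lambda S\})\big)\Big).$$

**Consequently, with polynomially many queries, the factor $\sqrt d\approx\sqrt{SAH}$ can be replaced by $\min\{H,\sqrt{SAH}\}$, and this is optimal up to a logarithm. The lower bound holds for every adaptive learner, even when $C=1$. The upper bound allows unknown transitions and rests on a new change of measure inequality for additive functions of a trajectory.**

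***Index Terms*—reinforcement learning, human feedback, label flipping, lower bound, change of measure**

## I. Introduction

A natural way to protect RLHF from manipulated preferences is to have every comparison labeled many times. Yang, Lyu, Liu and Lai [1] analyze this protection against a *local* attacker, who may flip $C$ of the $m$ labels collected for a trajectory. Their interface *R-P2R* learns an $\epsilon$-optimal policy with

$$m=\max\left\{\frac{256\,d\ln(4d/\delta)}{\alpha^2\epsilon_0^2},\ \frac{32\,C\sqrt d}{\alpha\epsilon_0}\right\}. \tag{1}$$

Here $d$ is the Eluder dimension of the reward class, $\alpha$ is a lower bound on the slope of the link function, and $2\epsilon_0$ is the reward error tolerated by the underlying RL algorithm.

The value of $m$ matters separately from the total number of labels. A system may be able to collect many comparisons while having only a few raters for each. Moreover, $C/m$ is the fraction of corrupted labels that the defense survives. For additive rewards on a tabular problem, $d$ is of order $SAH$ up to logarithms. Thus (1) tolerates a fraction of only about $\alpha\epsilon/\sqrt{SAH}$, even if $\epsilon_0$ is of order $\epsilon$.

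We ask whether a learner can make up for a smaller $m$ by comparing more trajectories, and at what rate. The answer is given by

$$\lambda=\frac{C}{\alpha m\epsilon},\qquad \Psi(\lambda)=\lambda H\ln\big(1+A\min\{1,\lambda S\}\big). \tag{2}$$

Our contributions, for additive rewards and $\epsilon\le H/4$, are the following.

- We construct a tabular problem and an attack that force every learner to make $\Omega(e^{c\Psi(\bar\lambda)})$ queries. Here $\bar\lambda$ is $\lambda$ computed with an upper bound on the slope of the link. The attacker knows the true reward, sees the labels one at a time, and works with any budget $C\ge1$.
- For $\lambda\le1/128$, we give a defense that uses $\mathrm{poly}\cdot e^{O(\Psi(\lambda))}$ episodes and queries on every tabular problem. The two exponents have the same order when the two slope bounds do. In that case, the smallest $m$ that permits polynomially many queries is $C\min\{H,\sqrt{SAH}\}/(\alpha\epsilon)$, up to a logarithm.
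- Given a Markov policy with concentrability $D$ and a finite or linear reward class, the same defense has exponent $O(\lambda H\ln(1+\lambda D))$, whatever the number of states. This exponent is also optimal under the same conditions.

The defense reduces $m$ at the price of more queries than *R-P2R*. We do not claim to reduce the total number of labels, and we have not optimized constants or polynomial factors.

Section II discusses earlier work and Section III fixes the model. Sections IV and V present the attack and the defense, and Section VI concludes. All proofs are in the Appendix.

## II. Background and Related Work

**Attacks on RLHF:** The local attack model and the bound (1) are from [1], which builds on the *P2R* interface of Wang, Liu and Jin [2]. No lower bound on $m$ is given in [1]. Other work bounds the corruption over a whole run or dataset, in linear bandits [3], offline RLHF [4] and online RLHF [5], [6]. The model of [5] also has several labels per episode, but each source has a cumulative budget. A local budget differs from these because every new comparison brings new flips.

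**Misspecified Linear Models:** A local attack acts like a reward error of size $C/(\alpha m)=\lambda\epsilon$. For worst-case features in dimension $d$, such an error forces $e^{\Omega(\lambda^2d)}$ queries [7], [8]. Barvinok's approximation of symmetric convex bodies [9] is a geometric counterpart, with an extra logarithm in the exponent. For nearly additive functions on the Boolean cube, which corresponds to $S=1$ and $A=2$, polynomially many queries give an error amplification of $\sqrt H$ up to logarithms [10], [11].

Our lower bound follows the plan of these works: plant a reward that is nearly invisible on any fixed query. However, the features of trajectories cannot be chosen freely. Our results show that the exponent $\lambda^2d$ is correct for them only while $\lambda=O(1/(SA))$, and they identify the exponent beyond that point.

**Change of Trajectory Measure:** Jia, Rakhlin and Xie [12] transfer the second moment of an additive function between policies at the price of $H^3$ times the state-action concentrability. Ren and Xie [13] give related offline guarantees. In these bounds, a persistent error is multiplied by the square root of the concentrability.

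Our proof borrows from [12] the division into good and bad states, and the use of conditional independence between the past and the future. That argument adds up errors over all $H$ steps. We instead combine a stopping argument in the style of Hoffmann-Jørgensen [14] with the entropy inequality, which yields the whole trade-off.

**Other Tools:** Our estimator is a minimum distance estimator in the sense of Yatracos [15]. It tests candidates only where they disagree substantially, as in the regression method of Amortila, Cao and Krishnamurthy [16]. Our tabular sampling policy adds an entropy term to the logarithmic design used in [17].

## III. Problem Formulation

### A. Reinforcement Learning with Human Feedback

Consider an episodic Markov Decision Process (MDP) with $S$ states, $A\ge2$ actions, horizon $H$, a fixed initial state and transitions $\mathbb P_h$. Write $z_h=(s_h,a_h)$ and $\tau=(z_1,\dots,z_H)$. A function of the form $\sum_h\theta_h(z_h)$ is called *additive*.

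The unknown reward $r^*$ belongs to a known class $\mathcal R$ of additive rewards $r(\tau)=\sum_hr_h(z_h)$ with $r_h\in[0,1]$. In the *tabular* problem, $\mathcal R$ contains all such rewards.

A policy $\pi$ has trajectory law $P_\pi$, occupancy $d_h^\pi(z)=P_\pi(z_h=z)$ and value $V_r^\pi=\mathbb E_\pi r(\tau)$. It is $\epsilon$-optimal if $V_{r^*}^\pi\ge\max_{\pi'}V_{r^*}^{\pi'}-\epsilon$. Throughout, $0<\epsilon\le H/4$. The occupancies of all policies form a polytope, and every point of this polytope is the occupancy of a Markov policy [18].

Comparing $\tau$ with $\tau'$ produces a label $o\sim\mathrm{Ber}(\sigma(r^*(\tau)-r^*(\tau')))$.

**Assumption III.1** (Link Function)**.** *The link $\sigma:[-H,H]\to[0,1]$ is known, $\sigma(0)=1/2$, and $0<\alpha\le\sigma'\le\bar\alpha$.*

This assumption is in force throughout. The attack uses only $\bar\alpha$, and the defense uses only $\alpha$. The ratio $\bar\alpha/\alpha$ equals $1$ for a linear link. It is below $1.3$ for the Bradley-Terry model on the average reward, $\sigma(x)=1/(1+e^{-x/H})$. For the Bradley-Terry model on the unnormalized return, the ratio is exponential in $H$, so both of our bounds hold but they do not match.

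### B. Human Feedback Attack

**Definition III.1** (Query and Local Budget)**.** *Fix integers $1\le C\le m$. A query names two trajectories that the learner has generated. It produces $m$ independent labels, of which the attacker may flip at most $C$ before delivery.*

*R-P2R* never submits a trajectory twice, so for it this is the per-trajectory budget of [1]. Corollary IV.1.1 treats learners that resubmit a trajectory when the budget is not renewed.

We use $\lambda$ and $\Psi$ from (2), and set $\bar\lambda=C/(\bar\alpha m\epsilon)$. The function $\Psi$ is increasing, and concavity of the logarithm gives

$$\Psi(k\lambda)\le k^2\Psi(\lambda)\qquad(k\ge1). \tag{3}$$

The symbols $c$ and $c_0$ denote positive absolute constants, and $c$ may change between statements.

## IV. Attack

The attack erases all information from any comparison whose outcome is nearly balanced. Flipping labels independently would occasionally exceed the budget, and an exponential lower bound cannot afford these failures. Algorithm 1 therefore tracks the probability $\phi$, given the delivered labels, that it has already spent a flip. It raises its flipping rate to compensate.

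**Algorithm 1** Masking Attack on a query $(\tau,\tau')$

1. Let $\Delta=|\sigma(r^*(\tau)-r^*(\tau'))-1/2|$, and let $b$ be the more likely label. If $\Delta>C/(4m)$, deliver all labels unchanged.
2. Otherwise, split the labels into at most $C$ consecutive blocks of length at most $\lceil m/C\rceil$. Set $\phi\leftarrow0$ at the start of each block.
3. For each label in the block:
   - If it equals $b$ and the block has had no flip, flip it with probability $\Delta/[(\tfrac12+\Delta)(1-\phi)]$.
   - If the delivered label is $b$, set $\phi\leftarrow(1+2\Delta)\phi$. Otherwise, set $\phi\leftarrow(1-2\Delta)\phi+2\Delta$.

When $\Delta\le C/(4m)$, the delivered labels are exactly independent fair coins (Lemma A.1).

The hard MDP is a shift register whose state stores the most recent action bits. A secret trajectory earns $4\epsilon/H$ at each of its steps, and all other state-action pairs earn zero. Any two trajectories chosen without knowledge of the secret are very likely to have almost the same reward, so their comparison is masked.

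**Theorem IV.1.** *For all $S,H\ge1$ and $A\ge2$, there is a deterministic MDP with the following property. Suppose a learner makes at most $N$ queries and, for every tabular reward, returns an $\epsilon$-optimal policy with probability at least $5/6$ under Algorithm 1. Then*

$$N\ge\tfrac1{36}\exp\big(c\,\Psi(\bar\lambda)\big).$$

*If $\bar\lambda\ge16$, no such learner exists.*

The learner in Theorem IV.1 may be randomized and adaptive, may know the transitions, and may run any number of episodes. For example, take the Bradley-Terry model on the average reward and any fixed $m$. Then one flipped label per query already forces $e^{\Omega(H)}$ queries.

The hardness persists when a repeated trajectory brings no new budget.

**Corollary IV.1.1.** *Let $S\ge2$. Suppose each episode is compared with a reference trajectory $\tau_0$ in at most one query, and the attacker has only $C$ flips per distinct trajectory over the entire run. On some MDP, success with probability $5/6$ for all tabular rewards and all such attackers requires $\Omega(\min\{e^{c\Psi(\bar\lambda)},2^{H/2}\})$ episodes.*

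## V. Defense

The defense samples trajectories from one Markov policy $\mu$, and fits a reward whose error is small on all but a tiny fraction of them. The difficulty is that a good policy may produce only trajectories from that tiny fraction.

We handle this by extrapolation. For a policy $\pi$ and $t\in(0,1]$, let $\pi^t$ be a Markov policy with occupancy

$$d^{\pi^t}=(1-t)d^\mu+t\,d^\pi .$$

Every additive $\theta$ satisfies

$$\mathbb E_{\pi^t}\theta-\mathbb E_{(\pi')^t}\theta=t\,(\mathbb E_\pi\theta-\mathbb E_{\pi'}\theta). \tag{4}$$

At the cost of a factor $1/t$, it therefore suffices to control the error under policies that are close to $\mu$.

**Definition V.1** (Concentrability)**.** *A Markov policy $\mu$ has concentrability $D$ if $d_h^\pi(z)\le D\,d_h^\mu(z)$ for all $\pi$, $h$ and $z$.*

**Theorem V.1.** *Let $\mu$ have concentrability $D$, let $\theta$ be additive with $|\theta|\le2H$, and let $\zeta>0$ and $K\ge0$. Suppose that*

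$$P_\mu(|\theta|>\zeta)\le q:=\frac{\zeta\,e^{-K-1}}{32H^2D^2}. \tag{5}$$

*Then $|\mathbb E_\nu\theta|\le8\zeta$ for every Markov policy $\nu$ with $\mathrm{KL}(P_\nu\|P_\mu)\le K$.*

The event $|\theta|>\zeta$ may have constant probability under $\nu$. Theorem V.1 shows that additivity keeps the mean error of order $\zeta$ nevertheless. Neither $H$ nor $D$ multiplies $\zeta$ in the conclusion.

Algorithm 2 produces a reward whose error satisfies (5). Set $v=2\log_2|\mathcal R|$ if $\mathcal R$ is finite, or $v=k+1$ if $\mathcal R$ lies in a $k$-dimensional linear space.

**Algorithm 2** Robust Reward Fit, with inputs $\mu,D,t,K,\delta$

1. Set $\zeta=t\epsilon/32$ and $\rho=\alpha\zeta/4$. With $q$ from (5), set $\eta=\rho q/4$ and $n=\lceil c_0\eta^{-2}(v+\ln(2/\delta))\rceil$.
2. Run $\mu$ to obtain $\tau_0,\dots,\tau_n$. For $1\le i\le n$, query $(\tau_i,\tau_0)$ and let $y_i$ be the average delivered label. Let $P_n$ be the empirical law of $\tau_1,\dots,\tau_n$.
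3. Write $f_r=r-r(\tau_0)$. Let $\mathcal Y$ be the family of sets $\{\tau:f_r(\tau)-f_{r'}(\tau)>\zeta\}$ with $r,r'\in\mathcal R$.
4. Return any $\hat r\in\mathcal R$ that satisfies the following test, or an arbitrary reward if there is none:

$$\Big|\frac1n\sum_{i:\tau_i\in B}\big(y_i-\sigma(f_{\hat r}(\tau_i))\big)\Big|\le\rho P_n(B)+\eta\qquad\text{for all }B\in\mathcal Y. \tag{6}$$

**Theorem V.2.** *Let $\lambda\le1/128$, and let $\mu$ have concentrability $D$. Run Algorithm 2 with $t=\max\{128\lambda,1/(HD)\}$ and $K=tH\ln(1+tD)$. It uses*

$$\mathrm{poly}(H,D,1/\alpha,1/\epsilon)\cdot(v+\ln(2/\delta))\cdot\exp\big(O(\lambda H\ln(1+\lambda D))\big)$$

*episodes and queries. Against any attacker with local budget $C$, with probability at least $1-\delta$,*

$$\big|(V_{\hat r}^\pi-V_{\hat r}^{\pi'})-(V_{r^*}^\pi-V_{r^*}^{\pi'})\big|\le\epsilon/2\qquad\text{for all }\pi,\pi'. \tag{7}$$

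By (7), any policy that is $\epsilon/2$-optimal for $\hat r$ is $\epsilon$-optimal for $r^*$. Hence any reward-based RL algorithm can finish the task without further queries.

For $D\ge2$ and bounded $\bar\alpha/\alpha$, the exponent in Theorem V.2 is optimal. To see this, apply Theorem IV.1 with $S=1$ and $A=\lfloor D\rfloor$, where the uniform policy has concentrability $D$.

In the tabular problem, the learner can construct a suitable $\mu$ itself.

**Theorem V.3.** *Let $\lambda\le1/128$. There is a learner for tabular MDPs with unknown transitions that uses*

$$\mathrm{poly}(S,A,H,1/\alpha,1/\epsilon,1/\delta)\cdot\exp\big(O(\Psi(\lambda))\big)$$

*episodes and queries. Against any attacker with local budget $C$, it returns an $\epsilon$-optimal policy with probability at least $1-3\delta$.*

For bounded $\bar\alpha/\alpha$ and $\lambda\le1/128$, Theorems IV.1 and V.3 together with (3) determine the order of the exponent. There are three regimes.

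| Range of $\lambda$ | Order of the exponent |
|---|---|
| $\lambda\le1/(SA)$ | $\lambda^2SAH$ |
| $1/(SA)\le\lambda\le1/S$ | $\lambda H\ln(1+\lambda SA)$ |
| $\lambda\ge1/S$ | $\lambda H\ln A$ |

**Corollary V.3.1.** *Let $\Gamma=\min\{H,\sqrt{SAH}\}$. If $m\ge128\,C\,\Gamma/(\alpha\epsilon)$, polynomially many episodes and queries suffice for the tabular problem. Conversely, a learner that makes at most $N\ge2$ queries, and succeeds with probability $5/6$ on all tabular problems against all attackers with local budget $C$, needs*

$$m\ge\frac{c\,C\,\Gamma}{\bar\alpha\,\epsilon\ln N}.$$

When $SA>H$, the factor $\sqrt d$ in (1) can thus be replaced by $H$, which does not depend on the numbers of states and actions. When $SA\le H$ and $\bar\alpha/\alpha$ is bounded, no learner with polynomially many queries improves this factor by more than logarithms.

**Remark V.1.** We make no claim about the cost of solving (6) in general. If $2C^2\ge m\ln(2n/\delta)$, then (6) may be replaced by the constraints $|y_i-\sigma(f_{\hat r}(\tau_i))|\le2\rho$ for all $i$. For tabular rewards these form a linear program. This variant may also reuse stored labels, so that no trajectory is submitted twice, as in *R-P2R*. Its failure probability is larger by at most $\delta$ (Appendix C).

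## VI. Conclusion

We have shown how labels per comparison trade against the number of comparisons under a local attack, for additive rewards and links with comparable slope bounds. In tabular problems, order $C/(\alpha\epsilon)$ labels per query make learning possible. Learning with polynomially many queries takes a further factor of $\min\{H,\sqrt{SAH}\}$, up to a logarithm. Between these two values, the exponent of the query complexity has order $\Psi(\lambda)$. The constant in the exponent, and the case of links with widely varying slope, remain open.

## Appendix

### A. Proof of Theorem IV.1 and Corollary IV.1.1

**Lemma A.1.** *If $\Delta\le C/(4m)$, Algorithm 1 is well defined, flips at most $C$ labels, and delivers $m$ independent fair coins.*

*Proof.* Each block has at most one flip, so the budget is respected. A block has length $k\le2m/C$, so $2k\Delta\le1$. We show by induction that, before label $i$ of the block:

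- $\phi$ is the probability that the flip has been spent, given the labels delivered so far;
- $\phi\le2\Delta(i-1)$.

Both statements hold for $i=1$. Suppose they hold for some $i\le k$. Then $1-\phi\ge2\Delta$, so the flipping probability is at most $1$.

The next clean label is independent of the past. Given the delivered labels, a flip therefore occurs with probability exactly $\Delta$. Hence $b$ is delivered with probability $(\frac12+\Delta)-\Delta=\frac12$.

The probability that $b$ is delivered and the flip is spent is $\phi(\frac12+\Delta)$. The probability that $1-b$ is delivered and the flip is spent is $\phi(\frac12-\Delta)+\Delta$. Dividing by $\frac12$ gives the two updates in Algorithm 1. Each update increases $\phi$ by at most $2\Delta$. □

We now define the hard MDP. Let $k_A=\lfloor\log_2A\rfloor$, $k_S=\lfloor\log_2S\rfloor$, $A_0=2^{k_A}$ and $p=2^{-k_A-k_S}$. Then $A_0>A/2$ and $1/p>SA/4$.

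Actions are strings of $k_A$ bits. Surplus actions are treated as copies of the zero string, in both transitions and rewards. The state consists of the last $k_S$ bits played, padded initially with zeros. Surplus states are unreachable.

Draw a secret action sequence $\omega\in\{0,1\}^{k_AH}$ uniformly, and let $(z_h^\omega)_h$ be its trajectory. Define

$$X_\omega(\tau)=\sum_{h=1}^H\mathbb 1\{z_h=z_h^\omega\},\qquad r^\omega=\frac{4\epsilon}{H}X_\omega .$$

This is a tabular reward because $\epsilon\le H/4$. Its optimal value is $4\epsilon$.

**Lemma A.2.** *Every feasible $\tau$ has $\mathbb E_\omega X_\omega(\tau)\le H/2$. Moreover, for each $\ell>0$ there is an interval $\mathcal I$ of length $\ell H$ such that every feasible $\tau$ satisfies*

$$P_\omega\big(X_\omega(\tau)\notin\mathcal I\big)\le3e^{-\Psi(\ell)/320}.$$

*Proof.* Fix $\tau$, and write $I_h=\mathbb 1\{z_h=z_h^\omega\}$ and $X=\sum_hI_h$. The bits of $\omega$ agree with the action bits of $\tau$ independently, each with probability $1/2$.

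We have $I_h=1$ exactly when there is agreement on the window formed by the last $\min\{k_Ah,k_A+k_S\}$ of the first $k_Ah$ bits. Hence $\mathbb EI_h=\max\{p,A_0^{-h}\}\le1/2$, which gives $Hp\le\mathbb EX\le H/2$. Also, for $0\le j<h$,

$$P(I_h=1\mid\text{first }k_Aj\text{ bits of }\omega)\le\max\{p,A_0^{-(h-j)}\}. \tag{8}$$

*Moment bound.* Let $x>0$ satisfy $\beta:=x/(A_0-1)\le1/2$. Expand $(1+x)^X=\prod_h(1+xI_h)$ and apply (8). With $h_0=0$, this gives

$$\mathbb E(1+x)^X\le\sum_{k\ge0}\ \sum_{1\le h_1<\dots<h_k\le H}\ \prod_{i=1}^k\big(xp+xA_0^{-(h_i-h_{i-1})}\big).$$

Expand each product, and mark the indices $h_i$ at which the term $xp$ is chosen. The index $0$ and each marked index are followed by a possibly empty run of unmarked indices. The total weight of all possible runs is at most

$$\sum_{j\ge0}\Big(x\sum_{i\ge1}A_0^{-i}\Big)^j=\frac1{1-\beta}.$$

Summing over the set of marked indices, we obtain

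$$\mathbb E(1+x)^X\le\frac1{1-\beta}\Big(1+\frac{xp}{1-\beta}\Big)^H\le2\exp\big(Hpx(1+2\beta)\big). \tag{9}$$

*Case $\ell\ge10p$.* Take $\mathcal I=[0,\ell H]$ and $x=\min\{(A_0-1)/2,\ \ell/(10p)\}$. Then $x\ge1/2$, so

$$Hpx(1+2\beta)\le\frac{\ell H}5\le\frac{\ell H}2\ln(1+x).$$

By (9) and Markov's inequality, $P(X>\ell H)\le2\exp(-\frac{\ell H}2\ln(1+x))$. Since $x\ge A\min\{1,\ell S\}/40$, concavity of the logarithm bounds this by $2e^{-\Psi(\ell)/80}$.

*Case $\ell<10p$.* Take $\mathcal I=[Hp-\ell H/2,\ Hp+\ell H/2]$ and $x=\ell/(20p)<1/2$. Using $\beta\le x$ and $\ln(1+x)\ge x-x^2/2$, inequality (9) gives

$$P(X>Hp+\ell H/2)\le2\exp\Big(\tfrac52Hpx^2-\tfrac38\ell Hx\Big)=2e^{-\ell^2H/(80p)}.$$

The lower tail is empty if $\ell\ge2p$, so suppose $\ell<2p$. We use Janson's inequality [19], which applies because each $I_h$ indicates that all independent trials in a fixed window succeed. It states that

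$$P(X\le\mathbb EX-g)\le e^{-g^2/(2\Lambda)}\qquad(0\le g\le\mathbb EX),$$

where $\Lambda$ is the sum of $\mathbb EI_hI_{h'}$ over ordered pairs with intersecting windows, including $h=h'$.

If $h<h'$ and the windows intersect, then $A_0^{-(h'-h)}\ge p$. By (8),

$$\Lambda\le\Big(1+2\sum_{i\ge1}A_0^{-i}\Big)\mathbb EX\le3\,\mathbb EX.$$

Take $g=\mathbb EX-Hp+\ell H/2$. Then $g\ge\ell H/2$ and $\ell/(2p)\le g/\mathbb EX\le1$. The lower tail therefore has probability at most $e^{-\ell^2H/(24p)}$.

Finally, $\ell^2H/p\ge\ell^2SAH/4\ge\Psi(\ell)/4$. Adding the two tails proves the lemma. □

*Proof of Theorem IV.1.* Set $\ell=\bar\lambda/16$. If both trajectories of a query have $X_\omega\in\mathcal I$, then

$$\Delta\le\bar\alpha\cdot\frac{4\epsilon}H\cdot\ell H=\frac C{4m}.$$

By Lemma A.1, such a query returns fair coins.

Consider a *null run* of the learner, in which every query returns fair coins. This run is independent of $\omega$. We can couple the real run with it so that the two agree unless the null run queries a trajectory with $X_\omega\notin\mathcal I$. By Lemma A.2 and a union bound over at most $2N$ trajectories, this happens with probability at most $6Ne^{-\Psi(\ell)/320}$.

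By the first part of Lemma A.2, the output of the null run has expected value at most $2\epsilon$. An $\epsilon$-optimal policy has value at least $3\epsilon$. Markov's inequality shows that the null run succeeds with probability at most $2/3$. Averaging over $\omega$ gives

$$\tfrac56\le\tfrac23+6Ne^{-\Psi(\bar\lambda/16)/320}.$$

The bound on $N$ follows from (3). If $\bar\lambda\ge16$, every query is masked, so the success probability averaged over $\omega$ is at most $2/3$. □

*Proof of Corollary IV.1.1.* Use the construction with $\lfloor S/2\rfloor$ states, which reduces $\Psi$ by a factor of at most $3$. At steps $2,\dots,H$, append to the state a fresh fair bit that affects nothing else. Among $N$ episodes, two have the same appended bits with probability at most $N^22^{-H}$.

The attacker applies Algorithm 1 only at the first submission of each trajectory, and so respects its budget. The coupling above now gives $1/6\le6Ne^{-c\Psi(\bar\lambda)}+N^22^{-H}$, which proves the claim. □

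### B. Proof of Theorem V.1

Under $P_\mu$, the sequence $z_1,\dots,z_H$ is a Markov chain. Add a constant starting point $z_0$. Let $E=\{|\theta|>\zeta\}$ and fix $\xi\in(0,1/4)$.

Call a node $(h,z_h)$ *good* if $P_\mu(E\mid z_h)\le\xi$. Call an edge $(h,z_h,z_{h+1})$ *good* if $P_\mu(E\mid z_h,z_{h+1})\le\xi$. A trajectory of positive probability is *regular* if its nodes and edges are good for all $0\le h<H$.

**Lemma A.3.** *There is an integer-valued function $J(\tau)\ge0$ such that $\theta\le(4J+3)\zeta$ on regular trajectories, and $P_\mu(J\ge j)\le(4\xi)^j$ for all $j\ge0$.*

*Proof.* Write $U_h=\sum_{i\le h}\theta_i(z_i)$ and $W_h=\sum_{i>h}\theta_i(z_i)$. These are independent given $z_h$. Let $u_h=u_h(z_h)$ and $w_h=w_h(z_h)$ be conditional medians of $U_h$ and $W_h$. Set $M_h=U_h+w_h$, so that $M_0=w_0$ and $M_H=\theta$.

*Step 1: At a good node, $|u_h+w_h|\le\zeta$.* Given $z_h$, each of the events $\theta\ge u_h+w_h$ and $\theta\le u_h+w_h$ has probability at least $1/4>\xi$. Hence neither is contained in $E$, which proves the claim. In particular, $M_0\le\zeta$ on regular trajectories.

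*Step 2: Along a good edge that leaves a good node, $M_{h+1}-M_h\le2\zeta$.* Given the edge, $U_h$ and $W_{h+1}$ are independent and have medians $u_h$ and $w_{h+1}$. With conditional probability at least $1/4$,

$$\theta\ge u_h+\theta_{h+1}(z_{h+1})+w_{h+1}=(u_h+w_h)+(M_{h+1}-M_h).$$

The right side is determined by the edge, so it is at most $\zeta$. Now apply Step 1.

*Step 3: At a good node, the event $F_h=\{\exists k>h:M_k-M_h>2\zeta\}$ satisfies $P_\mu(F_h\mid z_h)\le4\xi$.* Condition on the path up to the first such $k$. With probability at least $1/2$ we have $W_k\ge w_k$, and then

$$W_h=w_h+(M_k-M_h)+(W_k-w_k)>w_h+2\zeta .$$

Thus $P_\mu(W_h>w_h+2\zeta\mid z_h)\ge P_\mu(F_h\mid z_h)/2$. Independently, $U_h\ge u_h$ with probability at least $1/2$. When both events occur, Step 1 gives $\theta>\zeta$. Hence $P_\mu(F_h\mid z_h)/4\le\xi$.

*Step 4: Iteration.* Define stopping times

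$$T_0=0,\qquad T_{j+1}=\min\{h>T_j:M_h-M_{T_j}>2\zeta\},$$

with $\min\emptyset=\infty$. On regular trajectories, let $J$ be the number of $j\ge1$ with $T_j<\infty$. Elsewhere, let $J=0$.

For $j\ge1$, the event $J\ge j$ requires that $T_j<\infty$ and that the nodes at $T_0,\dots,T_{j-1}$ are good. The event $F_h$ depends only on $z_h,\dots,z_H$. The strong Markov property and Step 3 therefore give $P_\mu(J\ge j)\le(4\xi)^j$.

On a regular trajectory, Step 2 shows that $M$ rises by at most $4\zeta$ between consecutive finite stopping times. After the last one, it rises by at most $2\zeta$. Hence $\theta=M_H\le\zeta+4J\zeta+2\zeta$. □

*Proof of Theorem V.1.* Set $L=K+1$ and $\xi=e^{-L}/8$. By Lemma A.3,

$$\mathbb E_\mu e^{LJ}\le\sum_{j\ge0}e^{Lj}(4\xi)^j=2.$$

The entropy inequality [20] states that $\mathbb E_\nu f\le\mathrm{KL}(P_\nu\|P_\mu)+\ln\mathbb E_\mu e^f$ for every $f$. Taking $f=LJ$ gives $\mathbb E_\nu J\le(K+\ln2)/L\le1$.

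It remains to bound the probability of irregular trajectories. Apply Definition V.1 to the policy that follows $\mu$ before step $h$ and then plays $a$. This shows that $\mu_h(a|s)\ge1/D$ at every reachable state. Since $\nu$ is Markov,

$$P_\nu(z_h,z_{h+1})=d_h^\nu(z_h)\,\mathbb P_h(s_{h+1}|z_h)\,\nu_{h+1}(a_{h+1}|s_{h+1})\le D^2P_\mu(z_h,z_{h+1}).$$

For $h=0$, the same bound follows directly from Definition V.1.

By Markov's inequality, the node at step $h$ fails to be good with $P_\mu$-probability at most $q/\xi$, and likewise for the edge. Therefore

$$P_\nu(\text{irregular})\le\frac{2HD^2q}{\xi}=\frac{\zeta}{2H}.$$

We conclude that

$$\mathbb E_\nu\theta\le(4\,\mathbb E_\nu J+3)\zeta+2H\,P_\nu(\text{irregular})\le8\zeta.$$

The same argument applies to $-\theta$. □

### C. Proof of Theorem V.2

**Lemma A.4.** *Let $\mu$ have finite concentrability. For every $\pi$ and $t\in(0,1]$, the divergence $\mathrm{KL}(P_{\pi^t}\|P_\mu)$ is at most each of*

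$$t\sum_{h,z}d_h^\pi(z)\ln\Big(1+t\,\frac{d_h^\pi(z)}{d_h^\mu(z)}\Big)\qquad\text{and}\qquad t\sum_{h,s,a}d_h^\pi(s,a)\ln\frac1{\mu_h(a|s)}.$$

*Proof.* All sums are over reachable states. Write $d=d^{\pi^t}$ and $d_h(s)=\sum_ad_h(s,a)$. Both policies are Markov, so

$$\mathrm{KL}(P_{\pi^t}\|P_\mu)=\sum_{h,s,a}d_h(s,a)\ln\frac{d_h(s,a)}{d_h(s)\mu_h(a|s)}. \tag{10}$$

By the chain rule, (10) is at most $\sum_h\mathrm{KL}(d_h\|d_h^\mu)$, where the divergences are between laws on state-action pairs. Moreover,

$$\mathrm{KL}(d_h\|d_h^\mu)=(1-t)\sum_zd_h^\mu\ln\frac{d_h}{d_h^\mu}+t\sum_zd_h^\pi\ln\frac{d_h}{d_h^\mu}.$$

The first term is nonpositive by Jensen's inequality, and is absent when $t=1$. In the second term, $d_h/d_h^\mu\le1+t\,d_h^\pi/d_h^\mu$. This proves the first bound.

By the log-sum inequality, the right side of (10) is convex in $d$. It vanishes at $d^\mu$, and at $d^\pi$ it is at most $\sum d_h^\pi(s,a)\ln(1/\mu_h(a|s))$. This proves the second bound. □

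**Lemma A.5.** *Let $\mu$ have concentrability $D$, let $128\lambda\le t\le1$, and let $K\ge\sup_\pi\mathrm{KL}(P_{\pi^t}\|P_\mu)$. There is an event of probability at least $1-\delta$, determined by the trajectories and the clean labels, on which the output of Algorithm 2 satisfies (7) under every attack with local budget $C$.*

*Proof.* Condition on $\tau_0$. The family $\mathcal Y$ has VC dimension at most $v$: it has at most $|\mathcal R|^2$ members in the finite case, and it consists of affine halfspaces in the linear case.

We use the standard uniform deviation bound, which follows from symmetrization, contraction and the VC bound on Rademacher averages [20]. For independent identically distributed pairs $(\tau_i,g_i)$ with $|g_i|\le1$, with probability at least $1-\delta/2$,

$$\sup_{B\in\mathcal Y}\Big|\frac1n\sum_ig_i\mathbb 1_B(\tau_i)-\mathbb E\,g_1\mathbb 1_B(\tau_1)\Big|\le\sqrt{\frac{c_0(v+\ln(2/\delta))}n}\le\eta .$$

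Let $\bar o_i$ be the average clean label of query $i$. Apply the bound once with $g_i=1$, and once with $g_i=\bar o_i-\sigma(f_{r^*}(\tau_i))$, which has mean zero given $\tau_i$. We work on the event that both bounds hold.

We have $|y_i-\bar o_i|\le C/m=\alpha\epsilon\lambda\le\rho$. Hence $r^*$ satisfies (6), and so the returned $\hat r$ does too.

Let $\theta=f_{\hat r}-f_{r^*}$, and let $B$ be either $\{\theta>\zeta\}$ or $\{\theta<-\zeta\}$. Both sets belong to $\mathcal Y$. On $B$, the difference $\sigma(f_{\hat r})-\sigma(f_{r^*})$ has constant sign and magnitude at least $\alpha\zeta=4\rho$. Subtracting the two instances of (6) gives

$$4\rho P_n(B)\le2\rho P_n(B)+2\eta .$$

Since $\alpha\le1/(2H)$, we have $\rho\le1$. Therefore $P_\mu(B)\le\eta/\rho+\eta\le q/2$, and (5) holds.

The function $\theta$ is additive once its constant term is absorbed into $\theta_1$, and $|\theta|\le2H$. Theorem V.1 gives $|\mathbb E_{\pi^t}\theta|\le8\zeta$ for every $\pi$. By (4),

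$$|\mathbb E_\pi\theta-\mathbb E_{\pi'}\theta|\le16\zeta/t=\epsilon/2,$$

which is (7). □

*Proof of Theorem V.2.* The first bound of Lemma A.4 shows that $K=tH\ln(1+tD)$ is admissible in Lemma A.5. If $t=1/(HD)$, then $K\le1$. Otherwise, $K\le128^2\lambda H\ln(1+\lambda D)$. Since $t\ge1/(HD)$, we have $\eta^{-2}\le\mathrm{poly}(H,D,1/\alpha,1/\epsilon)\,e^{2K}$, which gives the stated count. □

*Proof of Remark V.1.* Since $\rho\ge C/m$, we have $2m\rho^2\ge\ln(2n/\delta)$. By Hoeffding's inequality and a union bound, every clean average is within $\rho$ of its mean with probability at least $1-\delta$. This remains true if repeated trajectories share their labels.

On this event, $r^*$ satisfies the new constraints, and every solution has $|\theta(\tau_i)|\le4\rho/\alpha=\zeta$ for all $i$. Thus $P_n(B)=0$ for both sets $B$ in the proof of Lemma A.5. The deviation bound with $g_i=1$ then gives (5), and the rest of that proof is unchanged. The constraints are linear in $\hat r$ because $\sigma$ is increasing. □

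### D. Proof of Theorem V.3 and Corollary V.3.1

**Lemma A.6.** *Every tabular MDP has a Markov policy $\mu$, determined by its transitions, that has concentrability $2SAH$ and satisfies $\mathrm{KL}(P_{\pi^t}\|P_\mu)\le2\Psi(t)$ for all $\pi$ and $t\in(0,1]$.*

*Proof.* Let $Z$ be the set of triples $(h,s,a)$ such that $s$ is reachable at step $h$. Over the occupancy polytope, maximize

$$\frac1{SA}\sum_Z\ln d_h(s,a)+\frac1{\ln A}\sum_Zd_h(s,a)\ln\frac{d_h(s)}{d_h(s,a)}.$$

The objective is upper semicontinuous, and it is finite at the uniform policy. It therefore has a maximizer $d^\mu$, which is positive on $Z$. Let $\mu$ be the corresponding Markov policy.

At $d^\mu$, the derivative of the second sum with respect to $d_h(s,a)$ is $\ln(1/\mu_h(a|s))$. The directional derivative toward any $d^\pi$ is nonpositive, so

$$\frac1{SA}\sum_Z\frac{d^\pi}{d^\mu}+\frac1{\ln A}\sum_Zd^\pi\ln\frac1\mu\ \le\ \frac{|Z|}{SA}+\frac1{\ln A}\sum_Zd^\mu\ln\frac1\mu\ \le\ 2H.$$

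Both terms on the left are nonnegative. Hence

$$\sum_Z\frac{d^\pi}{d^\mu}\le2SAH,\qquad\sum_Zd^\pi\ln\frac1\mu\le2H\ln A .$$

The first inequality gives the concentrability.

Apply Jensen's inequality with weights $d^\pi/H$ to the first bound of Lemma A.4, and use $d^\pi\le1$. That bound is then at most

$$tH\ln\Big(1+\frac tH\sum_Z\frac{(d^\pi)^2}{d^\mu}\Big)\le tH\ln(1+2tSA)\le2tH\ln(1+tSA).$$

The second bound of Lemma A.4 is at most $2tH\ln A$. The smaller of the two is at most $2\Psi(t)$. □

The next lemma is the known-state argument of [21], in the form that we need.

**Lemma A.7.** *For $\gamma\in(0,1)$, a learner can use $\mathrm{poly}(S,A,H,1/\gamma,\ln(2/\delta))$ episodes and no queries to find transitions $\hat{\mathbb P}$ such that, with probability at least $1-\delta$, $\mathrm{TV}(P_\pi,\hat P_\pi)\le\gamma$ for every policy $\pi$.*

*Proof.* Call a triple $(h,s,a)$ with $h<H$ *known* once it has been visited $n_0=O(H^2(S+\ln(2SAH/\delta))/\gamma^2)$ times. Estimate its transition from those first $n_0$ visits. Give unknown triples arbitrary transitions.

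With probability at least $1-\delta/2$, all estimates are within $\gamma/(4H)$ in total variation. For any policy, the true and estimated trajectories can then be coupled to agree up to and including the first unknown triple, or to the end if there is none, except with probability $\gamma/4$.

Before each episode, find the policy that maximizes the estimated probability of visiting an unknown triple. If this probability is at most $\gamma/2$, stop. The coupling then proves the claim.

Otherwise, run that policy. It visits an unknown triple with true probability at least $\gamma/4$. There can be at most $SAHn_0$ such visits. By a Chernoff bound, the procedure stops within $O((SAHn_0+\ln(2/\delta))/\gamma)$ episodes, except with probability $\delta/2$. □

*Proof of Theorem V.3.* Set $D=2SAH$, $t=\max\{128\lambda,1/(HD)\}$, $K=2\Psi(t)$ and $v=SAH+1$. These values determine $n$ in Algorithm 2. The learner proceeds as follows.

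1. Apply Lemma A.7 with $\gamma=\min\{\delta/(n+1),\ \epsilon/(4H)\}$.
2. Take the policy $\mu$ of Lemma A.6 for $\hat{\mathbb P}$, and run Algorithm 2 in the true MDP.
3. Return an optimal policy $\hat\pi$ for $(\hat{\mathbb P},\hat r)$.

Suppose the first step succeeds. The joint law of the $n+1$ trajectories and their clean labels is then within $\delta$, in total variation, of its law under $\hat{\mathbb P}$. Thus the event of Lemma A.5 for the MDP $\hat{\mathbb P}$ has true probability at least $1-2\delta$.

On that event, $\hat\pi$ is $\epsilon/2$-optimal for $(\hat{\mathbb P},r^*)$. Values in the two MDPs differ by at most $H\gamma\le\epsilon/4$, so $\hat\pi$ is $\epsilon$-optimal in the true MDP. The total failure probability is at most $3\delta$.

By (3) and $\Psi(1/(HD))\le1$, we have $K=O(1+\Psi(\lambda))$. Both $n$ and the number of exploration episodes are therefore at most $\mathrm{poly}(S,A,H,1/\alpha,1/\epsilon,1/\delta)\,e^{O(\Psi(\lambda))}$. □

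*Proof of Corollary V.3.1.* If $m\ge128\,C\,\Gamma/(\alpha\epsilon)$, then $\lambda\le1/(128\,\Gamma)$. Hence

$$\Psi(\lambda)\le\min\{\lambda H\ln(1+A),\ \lambda^2SAH\}\le\ln(1+A),$$

and the bound of Theorem V.3 is polynomial.

Conversely, $\ln(1+x)\ge\min\{1,x\}\ln2$ for $x\ge0$. Therefore

$$\Psi(\bar\lambda)\ge\ln2\cdot\min\{\bar\lambda H,\ \bar\lambda^2SAH\}\ge\ln2\cdot\min\{\bar\lambda\Gamma,\ (\bar\lambda\Gamma)^2\}.$$

Theorem IV.1 gives $\Psi(\bar\lambda)=O(\ln N)$. Hence $\bar\lambda\Gamma=O(\ln N)$, which is the stated bound on $m$. □
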